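# A short proof that optimal alignments of related sequences stay logarithmically close

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two random sequences are called related if they descend from a common i.i.d. ancestor by independent mutations and deletions. Lember, Matzinger and Vollmer proved, under an entropy condition, that the highest and lowest optimal alignments for the longest common subsequence (LCS) are within distance $O(\ln n)$ with probability $1-O(n^{-2})$. When both lengths are fixed, a final stretch of length $O(\sqrt{n\ln n})$ is excluded. We give a short proof of their theorems. It covers all optimal alignments at once and needs only the weaker assumption that the LCS constant of the related sequences exceeds that of independent ones. The proof keeps the deleted letters as blanks, applies one concentration inequality at the scale $\ln n$, and ends with a deterministic count.

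## 1. Introduction

Consider two words $X$ and $Y$ over a finite alphabet $\mathcal A$. An *alignment* is a set $V=\{(i_1,j_1),\dots,(i_k,j_k)\}$ with both coordinates strictly increasing and $X_{i_t}=Y_{j_t}$ for all $t$. The largest possible size of an alignment is the LCS length $L(X;Y)$, and alignments of this size are *optimal*. The *graph* of $V$ is the polygonal line that starts at $(0,0)$, passes through the pairs of $V$, and then continues horizontally. Its height at $x\ge 0$ is denoted by $V(x)$.

There are usually many optimal alignments. Lember, Matzinger and Vollmer [8] proposed their spread as a sign of common ancestry, in the following model. Each letter $Z_t$ of an i.i.d. ancestor sequence is passed twice, independently, through a fixed transition matrix. This gives i.i.d. pairs $(\xi_t,\eta_t)$ whose coordinates have the same law $(p_a)_{a\in\mathcal A}$. Every $\xi_t$ and every $\eta_t$ is then retained with probability $p\in(0,1]$, independently of everything else. The retained $\xi$'s form $X_1,X_2,\dots$ and the retained $\eta$'s form $Y_1,Y_2,\dots$. Such sequences are called *related*. We take $|\mathcal A|\ge2$ and all $p_a>0$.

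Put $L_n:=L(X_1\dots X_n;Y_1\dots Y_n)$. There is a constant $\gamma_R$ such that
$$L_n/n\to\gamma_R\quad\text{a.s.}\tag{1.1}$$
(see Lemma 4.1). Independent sequences with letter law $(p_a)$ are a special case of the model. Their limit is the Chvátal–Sankoff constant $\gamma$ [3].

The results of [8] say that, for sufficiently related sequences, the highest and lowest optimal alignments are logarithmically close. The proof there bounds the probability that a given alignment is the highest one and matches no two letters with the same ancestor. This requires the combinatorics of extremal alignments and an analysis of chains of dependent letters. It also uses regeneration estimates and the strict monotonicity of the LCS limit in the ratio of the two lengths. The proof below needs none of these. Its first step is to leave a blank in the place of every deleted letter.

**Example.** Write $*$ for a deletion in the first sequence and $\circ$ for a deletion in the second.

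| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| ancestor | A | T | G | C | A | G | T |
| first descendant | A | $*$ | G | C | A | G | T |
| second descendant | A | T | G | T | A | $\circ$ | T |

Here $X=\mathrm{AGCAGT}$ and $Y=\mathrm{ATGTAT}$, and $\{(1,1),(2,3),(4,5),(6,6)\}$ is optimal. With the blanks in place, the same alignment reads $\{(1,1),(3,3),(5,5),(7,7)\}$.

The columns of such a table are i.i.d., so pieces of the two descendants over disjoint sets of columns are independent. An alignment therefore collects at most about $p\gamma$ pairs per column away from the diagonal, while $p\gamma_R$ per column are available along it. If $\gamma_R>\gamma$, an optimal alignment cannot stay away for long.

### 1.1. The organization of the paper and the main results

#### 1.1.1. Preliminary results

Section 2 lists the standard tools. Section 3 deals with the hypothesis of [8]. Let $h_2$ be the binary entropy function and set
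$$p_o:=\sum_a p_a^2,\qquad \bar p:=\max_a p_a,\qquad q:=1-\min_a p_a,$$
$$\bar q:=1-\min_{a,b}P(\xi_1=a\mid\eta_1=b),\qquad \rho:=\frac{p_o\bar q}{\bar p q}.$$
That hypothesis is
$$\gamma_R\log_2\bar p+(1-\gamma_R)\log_2(q\bar q)+\big((1-\gamma_R)\wedge\gamma_R\big)\log_2(\rho\vee1)+2h_2(\gamma_R)<0.\tag{1.2}$$
Proposition 3.2 shows that (1.2) implies
$$\gamma_R>\gamma,\tag{1.3}$$
and only (1.3) is used afterwards. Section 4 introduces the blanks formally and proves the concentration estimate. Section 5 contains the deterministic argument and the proofs of the theorems.

#### 1.1.2. (Restricted) Hausdorff distance and the main results

**Definition of the distances.** Let $\|\cdot\|$ be the maximum norm. For alignments $U$ and $V$, let
$$h(U,V):=\max\Big\{\sup_{u\in U}\inf_{v\in V}\|u-v\|,\ \sup_{v\in V}\inf_{u\in U}\|u-v\|\Big\},$$
with $\sup\emptyset=0$. The restricted distance $h_o(U,V)$ is given by the same formula, except that both suprema run only over pairs with first coordinate at most $n(1-\alpha_n)$. Assuming (1.3), we fix
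$$\delta:=\frac{p(\gamma_R-\gamma)}5,\qquad C:=\frac{170}{\delta^3},\qquad M:=\frac1{p\delta},\qquad \alpha_n:=M\sqrt{\frac{16\ln n}{pn}}.\tag{1.4}$$
In the theorems, $\max_{U,V}$ runs over all pairs of optimal alignments of $X$ and $Y$.

**Sequences with fixed length.**

**Theorem 1.1.** *Let $X=X_1\dots X_n$ and $Y=Y_1\dots Y_n$ be related, and suppose that (1.2), or just (1.3), holds. Then for all sufficiently large $n$,*
$$P\Big(\max_{U,V}h_o(U,V)>C\ln n\Big)\le5n^{-2}.$$

**Theorem 1.2.** *Under the assumptions of Theorem 1.1, for all sufficiently large $n$,*
$$P\Big(\max_{U,V}\ \sup_{0\le x\le n(1-\alpha_n)}|U(x)-V(x)|>C\ln n\Big)\le5n^{-2}.$$

**Sequences with random length.** If the length of the ancestor is fixed instead, no final stretch has to be excluded.

**Theorem 1.3.** *Let $X$ and $Y$ consist of the retained descendants of $Z_1,\dots,Z_m$, where $m=\lfloor n/p\rfloor$. Suppose that (1.2), or just (1.3), holds. Then for all sufficiently large $n$,*
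$$P\Big(\max_{U,V}h(U,V)>C\ln n\Big)\le n^{-2}.$$

With a suitable constant factor on the right, the last bound holds for every $n$. For the Euclidean norm, replace $C$ by $\sqrt2\,C$. Taking $U$ and $V$ to be the highest and lowest optimal alignments gives Theorems 1.1–1.3 of [8].

**Earlier work.** The plan of showing that optimal alignments return to the ancestral correspondence every $O(\ln n)$ steps comes from [8]. That paper also indexes by the ancestor, in proving (1.1), its concentration bounds and its random-length theorem.

Hwa and Lässig [6] described localization along the ancestral path non-rigorously. The principle that a strictly larger growth rate pins optimal paths to the diagonal is known from last passage percolation with a defect line [1, 2]. Lemma 5.1 is an elementary version of it for the LCS. Block decompositions combined with concentration, and the symmetry bound behind Lemma 4.1(b), are used for independent words by Houdré and Matzinger [5]. Ganesh and Sy [4] compare related and unrelated substrings of logarithmic length, and prove a similar localization for the edit distance of uniform binary strings with small mutation rates. Lemma 3.1 is a form of the first moment argument of Chvátal and Sankoff [3].

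## 2. Preliminaries

Intervals are sets of consecutive integers. We write $[i,j]:=\{i,\dots,j\}$ and $[k]:=[1,k]$. We use three elementary properties of the LCS.

**(P1)** For concatenated words, $L(uu';vv')\ge L(u;v)+L(u';v')$.

**(P2)** Changing, adding or removing one letter of one word changes $L$ by at most $1$.

**(P3)** Let $V$ be an optimal alignment of words of lengths $r$ and $s$, and take two points of $V\cup\{(0,0),(r+1,s+1)\}$. The pairs of $V$ strictly between them align the subwords strictly between them optimally. Otherwise they could be replaced by a larger set.

We also use two classical theorems.

**Kingman's theorem** [7]. Let $W_1,W_2,\dots$ be i.i.d. with values in a finite set. Let $F$ be a function on words with $0\le F(u)\le|u|$ and $F(uu')\ge F(u)+F(u')$. Then $F(W_1\dots W_k)/k$ converges, a.s. and in $L^1$, to $\sup_k EF(W_1\dots W_k)/k$.

**McDiarmid's inequality** [9]. Let $F$ be a function of finitely many independent variables that changes by at most $c_i$ when the $i$th variable is changed. For $\Delta>0$, each of $P(F-EF\ge\Delta)$ and $P(F-EF\le-\Delta)$ is at most
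$$\exp\Big[-2\Delta^2\Big/\sum_i c_i^2\Big].\tag{2.1}$$

## 3. Independent sequences

Define the continuous function
$$\varphi(\theta):=\theta\log_2p_o+2(1-\theta)\log_2q+2h_2(\theta),\qquad0\le\theta\le1.$$

**Lemma 3.1.** *If $1-q\le\theta<1$ and $\varphi(\theta)<0$, then $\gamma\le\theta$.*

*Proof.* Let $X$ and $Y$ be independent. Put $k:=\lceil\theta n\rceil$ and $z:=(1-\theta)/q$, so that $0<z\le1$ and $1-qz=\theta$.

Fix a word $u\in\mathcal A^k$. Read $X_1,X_2,\dots$ and pick the letters of $u$ in turn, each at the first opportunity. The waiting times are independent and geometric, with parameters $p_{u_1},\dots,p_{u_k}$. The word $u$ is a subsequence of $X_1\dots X_n$ exactly when their sum $\tau$ is at most $n$. By Markov's inequality,
$$P(\tau\le n)\le z^{-n}Ez^\tau=z^{-n}\prod_{t=1}^k\frac{p_{u_t}z}{1-(1-p_{u_t})z}\le z^{k-n}\theta^{-k}\prod_{t=1}^kp_{u_t}.$$
Squaring and summing over $u$ gives
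$$P(L_n\ge k)\le z^{2(k-n)}\theta^{-2k}p_o^k=2^{n\varphi(\theta)+O(1)}\to0.$$
Since $L_n/n\to\gamma$ a.s., it follows that $\gamma\le\theta$. ∎

**Proposition 3.2.** *If $\varphi(\gamma_R)<0$, then $\gamma_R>\gamma$. In particular, (1.2) implies (1.3).*

*Proof.* Matching only copies of the most probable letter shows that $\gamma_R\ge\bar p\ge1-q$. Moreover,
$$\varphi(1-q)=(1-q)\log_2\frac{p_o}{(1-q)^2}\ge0,$$
so $\gamma_R>1-q$. By continuity, $\varphi(\theta)<0$ for some $\theta$ with $1-q<\theta<\gamma_R$. Lemma 3.1 gives $\gamma\le\theta<\gamma_R$.

For the second statement, note that $p_o\le\bar p$. Also $q\le\bar q$, because $p_a$ is an average of the numbers $P(\xi_1=a\mid\eta_1=b)$. The term of (1.2) containing $\rho$ is nonnegative. Hence the left side of (1.2) is at least $\varphi(\gamma_R)$. ∎

## 4. Related sequences: Blanks, limits and concentration

### 4.1. The sequences with blanks

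Let $*$ and $\circ$ be distinct symbols outside $\mathcal A$. Put $\tilde X_t:=\xi_t$ if $\xi_t$ is retained, and $\tilde X_t:=*$ otherwise. Put $\tilde Y_t:=\eta_t$ if $\eta_t$ is retained, and $\tilde Y_t:=\circ$ otherwise. The pairs $(\tilde X_t,\tilde Y_t)$ are i.i.d. For intervals $I$ and $J$, let
$$\ell(I,J):=L\big((\tilde X_t)_{t\in I};(\tilde Y_t)_{t\in J}\big).$$

Let $n_x(t)$ be the number of retained letters among $\xi_1,\dots,\xi_t$, with $n_x(t)=0$ for $t\le0$. Let $a^x(i):=\min\{t:n_x(t)=i\}$ be the index of the ancestor of $X_i$. Define $n_y$ and $a^y$ in the same way.

A blank can never be matched. Therefore the map
$$\pi(i,j):=(n_x(i),n_y(j))$$
induces a size-preserving bijection from the alignments of $\tilde X_1\dots\tilde X_r$ and $\tilde Y_1\dots\tilde Y_s$ to those of $X_1\dots X_{n_x(r)}$ and $Y_1\dots Y_{n_y(s)}$. In particular, optimal alignments correspond to optimal alignments.

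### 4.2. Limits and a large deviation inequality

**Lemma 4.1.** *(a) The limit (1.1) exists, and*
$$p\gamma_R=\lim_k\frac{E\ell([k],[k])}k=\sup_k\frac{E\ell([k],[k])}k.$$
*(b) If $I$ and $J$ are disjoint, then $E\ell(I,J)\le p\gamma\,(|I|+|J|)/2$.*

*Proof.* (a) By (P1) and Kingman's theorem, $\ell([k],[k])/k$ converges a.s. and in $L^1$ to the supremum above. Call it $\sigma$. We have $L_n=\ell([a^x(n)],[a^y(n)])$. By the law of large numbers, both $a^x(n)$ and $a^y(n)$ equal $\lfloor n/p\rfloor+o(n)$ a.s. So (P2) gives $L_n/n\to\sigma/p$.

(b) Let $e(r,s)$ denote $E\ell([r],[s])$ in the model where $\xi_t$ and $\eta_t$ are independent with law $(p_a)$. By symmetry, (P1), and part (a) for that model,
$$2e(r,s)=e(r,s)+e(s,r)\le e(r+s,r+s)\le p\gamma\,(r+s).$$
In the related model, the words $(\tilde X_t)_{t\in I}$ and $(\tilde Y_t)_{t\in J}$ are independent when $I\cap J=\emptyset$. Thus $E\ell(I,J)=e(|I|,|J|)$. ∎

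From now on assume (1.3). Then $0<\delta\le1/5$. For an integer $N\ge2$, set
$$\lambda:=p\gamma+2\delta,\qquad\mu:=p\gamma_R-2\delta,\qquad k:=\lceil12\delta^{-2}\ln N\rceil,\qquad w:=\lceil7k/\delta\rceil.$$
Note that $0<\lambda<\mu<1$ and $\mu-\lambda=\delta$. Let $G_N$ be the event that, for all intervals $I,J\subset[N]$,
$$\ell(I,I)\ge\mu k\quad\text{if }|I|=k,\tag{4.1}$$
$$\ell(I,J)\le\lambda k\quad\text{if }I\cap J=\emptyset\text{ and }|I|+|J|\le2k+1.\tag{4.2}$$

**Lemma 4.2.** *For all sufficiently large $N$, $P(G_N^c)\le N^{-2}$.*

*Proof.* For large $N$, Lemma 4.1 shows that the variable in (4.1) has mean at least $(\mu+\delta)k$. It also shows that the variable in (4.2) has mean at most $p\gamma(k+\frac12)\le(\lambda-\delta)k$.

By (P2), the first variable is a function of $k$ independent pairs with $c_i=2$. The second is a function of at most $2k+1$ independent symbols with $c_i=1$. In both cases $\sum c_i^2\le4k$, so by (2.1) each inequality fails with probability at most $e^{-\delta^2k/2}\le N^{-6}$. There are at most $N^4$ pairs of nonempty intervals in $[N]$. ∎

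## 5. Proofs of the main results

### 5.1. The key lemma

The two lemmas of this section are deterministic. The first says that an optimal alignment meets every diagonal square of side $w$, except near the end when the lengths differ.

**Lemma 5.1.** *Suppose that $G_N$ holds and $r,s\le N$. Let $\tilde V$ be an optimal alignment of $\tilde X_1\dots\tilde X_r$ and $\tilde Y_1\dots\tilde Y_s$. Then $\tilde V$ has a pair in $T\times T$ for every interval $T=[t+1,t+w]$ with*
$$t\ge0,\qquad t+w\le r-|r-s|/\delta.\tag{5.1}$$

*Proof.* Call a pair $(i,j)$ *central* if $|i-j|<2k$. List in increasing order the point $(0,0)$, the central pairs of $\tilde V$, and the point $(r+1,s+1)$. Let $(i,j)$ and $(i',j')$ be consecutive in this list, and put
$$I:=[i+1,i'-1],\qquad J:=[j+1,j'-1],\qquad c:=|I\cap J|,\qquad d:=|I\triangle J|.$$
Then $d\le|i-j|+|i'-j'|$. We bound $|I|$ by estimating $\ell(I,J)$ from both sides.

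The interval $I\cap J$ contains $\lfloor c/k\rfloor$ disjoint intervals of length $k$. By (P1) and (4.1),
$$\ell(I,J)\ge\mu(c-k).\tag{5.2}$$

By (P3), $\ell(I,J)$ is the number of pairs of $\tilde V$ in $I\times J$, and none of these is central. On $I\times J$, the sum of the coordinates ranges over at most $|I|+|J|=2c+d$ consecutive integers. Cover this range by at most $(2c+d)/(2k)+1$ disjoint runs of $2k$ integers, and group the pairs by the run containing their sum.

Let $(x,y)$ and $(x',y')$ be the first and last pairs of a nonempty group. Then
$$(x'-x)+(y'-y)\le2k-1<|x-y|.$$
So the intervals $[x,x']$ and $[y,y']$ are disjoint and have total length at most $2k+1$. By (4.2), the group has at most $\lambda k$ pairs. Summing over the groups,
$$\ell(I,J)\le\lambda(c+d/2+k).\tag{5.3}$$

Together, (5.2) and (5.3) give $\delta c\le2k+d/2$. Hence
$$|I|\le c+d\le\frac{2k+d}\delta<\frac{4k+|i'-j'|}\delta.\tag{5.4}$$

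Now suppose that $\tilde V$ misses $T\times T$. Then no central pair of $\tilde V$ has its first coordinate in $T':=[t+2k+1,t+w-2k]$. So $T'\subset I$ for some consecutive points $(i,j)$, $(i',j')$ of the list. Note that $|T'|=w-4k\ge6k/\delta$.

If $(i',j')$ is central, this contradicts (5.4). Otherwise $(i',j')=(r+1,s+1)$. Then $I$ also contains $[t+w+1,r]$, and (5.1) gives $|I|\ge(6k+|r-s|)/\delta$. This again contradicts (5.4). ∎

### 5.2. Removing the blanks

**Lemma 5.2.** *Suppose that $G_N$ holds and $r,s\le N$. Let $U$ and $V$ be optimal alignments of $X_1\dots X_{n_x(r)}$ and $Y_1\dots Y_{n_y(s)}$. Let $x$ be real with $0<x\le n_x(r)$, and put $t:=a^x(\lceil x\rceil)$. Assume that*
$$\text{(i) }\ t+w\le r-|r-s|/\delta\qquad\text{or}\qquad\text{(ii) }\ r=s\ge w.$$
*Then $|U(x)-V(x)|\le2w$, and some pair of $V$ is within distance $2w$ of $(x,U(x))$.*

*Proof.* Let $B\subset\mathbb R^2$ be the closed axis-parallel rectangle with opposite corners $\pi(t-w,t-w)$ and $\pi(t+w,t+w)$. Its sides are at most $2w$, and it does not depend on the alignments. It therefore suffices to show that, for every optimal $V$, the rectangle $B$ contains a pair of $V$ and the point $(x,V(x))$.

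Call an interval $T$ *admissible* if Lemma 5.1 applies to it. In that case $V$ has a pair in $\pi(T\times T)$. Under either (i) or (ii), some admissible interval contains $t$, so $B$ contains a pair of $V$.

Since $n_x(t-1)<x\le n_x(t)$, it remains to prove that
$$n_y(t-w)\le V(x)\le n_y(t+w).$$
If $[t+1,t+w]$ is admissible, then $V$ has a pair $(i,j)$ with $i\ge x$ and $j\le n_y(t+w)$. The upper bound follows because the graph is nondecreasing. If this interval is not admissible, we are in case (ii) with $t+w>s$, and $V(x)\le n_y(s)\le n_y(t+w)$.

If $t>w$, then $[t-w,t-1]$ is admissible. So $V$ has a pair $(i,j)$ with $i<x$ and $j\ge n_y(t-w)$, which gives the lower bound. If $t\le w$, the lower bound is $0$. ∎

### 5.3. Proof of Theorems 1.1 and 1.2

Take $N:=\lceil2n/p\rceil$, $r:=a^x(n)$ and $s:=a^y(n)$, so that $n_x(r)=n_y(s)=n$. Put
$$\Delta:=\sqrt{N\ln n},\qquad t_-:=\lfloor(n-\Delta)/p\rfloor,\qquad t_+:=\lceil(n+\Delta)/p\rceil.$$
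For large $n$ we have $1\le t_-<t_+\le N$. The variable $n_x(t)$ is a sum of $t$ independent Bernoulli variables and has mean $pt$. So (2.1) gives
$$P(r\le t_-)=P(n_x(t_-)\ge n)\le n^{-2},\qquad P(r>t_+)=P(n_x(t_+)<n)\le n^{-2},$$
and the same bounds hold for $s$. By Lemma 4.2, the event that $G_N$ holds and $t_-<r,s\le t_+$ has probability at least $1-5n^{-2}$.

On this event, $r,s\le N$ and $|r-s|\le2\Delta/p+2$. Since $w=O(\ln n)$, for large $n$ we get
$$1+w+\frac{|r-s|}\delta\le\big(2\sqrt2+o(1)\big)M\sqrt{\frac{n\ln n}p}\le4M\sqrt{\frac{n\ln n}p}=n\alpha_n.$$
Let $0<x\le n(1-\alpha_n)$ and $t=a^x(\lceil x\rceil)$. As $a^x$ is strictly increasing,
$$r-t\ge n-\lceil x\rceil\ge n\alpha_n-1\ge w+|r-s|/\delta.$$
Thus condition (i) of Lemma 5.2 holds for every such $x$.

The first conclusion of that lemma, together with $U(0)=V(0)=0$, bounds the supremum in Theorem 1.2 by $2w$. Apply the second conclusion to the pairs $(x,U(x))$ of $U$ with $x\le n(1-\alpha_n)$, and then exchange $U$ and $V$. This gives $h_o(U,V)\le2w$. Both bounds hold for all optimal $U$ and $V$. Finally, for large $n$,
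$$2w=(168+o(1))\,\delta^{-3}\ln n\le C\ln n.\tag{5.5}$$
∎

### 5.4. Proof of Theorem 1.3

Take $N=r=s=m$. For large $n$ we have $m\ge w$, so condition (ii) of Lemma 5.2 holds, and (5.5) is still valid. On $G_m$, the lemma applies to every pair of every optimal alignment. Hence $h(U,V)\le2w\le C\ln n$ for all optimal $U$ and $V$. By Lemma 4.2, $P(G_m^c)\le m^{-2}\le n^{-2}$. ∎
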